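\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\eout}{e_{\mathrm{out}}}
\newcommand{\eeng}{e_{\mathrm{eng}}}
\newcommand{\esoc}{e_{\mathrm{soc}}}
\newcommand{\eusers}{e_{\mathrm{users}}}

\title{\textbf{Rent Dissipation from Bernoulli's Inequality\\
\large A Short Proof of the Competition Theorem for the Crawlable Commons}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In Peyronnet's model of the crawlable commons, $m$ generative search engines share the queries equally and choose stationary extraction rates to maximize their long-run average payoffs. Suppose that the corpus survives without extraction, and that its steady-state value $\Phi$ is concave up to the erosion threshold, with at most one kink. The competition theorem then gives a unique sustainable symmetric equilibrium, whose rate is nondecreasing in $m$ and tends to the threshold.

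We give a short, self-contained proof of the whole theorem under the same assumptions. It rests on one consequence of Bernoulli's inequality: an engine that accounts for a share $1/p$ of total extraction has no profitable deviation when the average rate maximizes $x^p\,\Phi(x)$. The proof uses no second derivative, no concavity of the engines' payoffs, and no case analysis of corner profiles. It also describes every sustainable pure equilibrium, symmetric or not. We include brief proofs of the threshold and welfare results of the model.
\end{abstract}

\section{Introduction}\label{sec:intro}

Publishers live on visits. A generative search engine that answers a query from their pages keeps part of the value these visits used to bring, and this part is its \emph{extraction rate}. Peyronnet~\cite{peyronnet2026} models the effect on the crawlable corpus, and finds an erosion threshold $e^*$ at which the corpus can no longer renew itself.

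The central theorem of that paper \cite[Theorem~3]{peyronnet2026} is about $m$ long-run oriented engines sharing the corpus. It assumes that the steady-state value $\Phi$ of the corpus is concave on $[0,e^*]$. There is then exactly one symmetric equilibrium in which the corpus survives, and as $m$ grows its rate climbs to $e^*$ while the total payoff vanishes. Two features complicate the picture. Rates are capped at $1$, and $\Phi$ may have a kink, where the equilibrium can stall and where asymmetric equilibria can appear.

The original proof has four stages. It shows that each payoff is concave in the engine's own rate. It locates the sign change of a discontinuous marginal payoff. It follows this sign change as $m$ varies. Finally, it examines general profiles according to which engines sit at a corner and whether the average sits at the kink.

Our contribution is a proof with two short steps. The first is that the elasticity of $\Phi$ increases, so that $x^p\,\Phi(x)$ has a single maximizer $\hat e(p)$ for each real $p>0$. The second is that a profile $(e_1,\dots,e_m)$ with average $x<e^*$ is an equilibrium exactly when all its rates are positive and
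\[
x=\hat e\Bigl(\frac{e_1+\dots+e_m}{e_i}\Bigr)\qquad\text{for every engine } i .
\]
That this condition rules out all deviations is one application of Bernoulli's inequality. Neither step treats the kink separately, and the four parts of the theorem can be read from them. We use no result of~\cite{peyronnet2026} and no theorem of game theory.

Section~\ref{sec:related} places the argument in the literature, and Section~\ref{sec:model} recalls the model. Section~\ref{sec:critical} derives the threshold, proves the competition theorem (Section~\ref{subsec:competition}), and ends with the welfare result. Appendix~\ref{sec:appendix} exhibits asymmetric equilibria.

\section{Related work}\label{sec:related}

Up to scaling, the engines play a Cournot game with zero cost and inverse demand $\Phi$. We group by topic the earlier ideas on which we draw.

\medskip
\textbf{Rent dissipation.} The model and the three results that we prove again are due to Peyronnet \cite[Proposition~1, Theorems~3 and~4]{peyronnet2026}. The loss of rent under open access goes back to Gordon~\cite{gordon1954}. Vahmian and Paarporn~\cite{vahmian2026} solve an extraction game of the same shape for a specific resource function, through concavity of payoffs and explicit best responses.

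\medskip
\textbf{Equilibria as maximizers.} Monderer and Shapley~\cite{monderer1996} observe that, with identical linear costs, the product of the outputs times the unit margin is an ordinal potential of the Cournot game. On symmetric profiles this is our $x^m\Phi(x)$. The argument closest to ours is that of Johnson et al.~\cite{johnson2023} for concave pro-rata games. They obtain the symmetric equilibrium by maximizing the same function, and bound the total payoff by $O(1/m)$. To check that the maximizer is an equilibrium, they prove that each payoff is strictly concave and match first-order conditions. Symmetry of all equilibria is a further argument, written for the differentiable case and for uncapped actions. At a kink symmetry can fail (Appendix~\ref{sec:appendix}).

\medskip
\textbf{Shares and elasticities.} Reducing a Cournot game to its aggregate is classical~\cite{szidarovszky1977}, and so is describing each player by its share of the aggregate, including for nonsmooth payoffs~\cite{cornes2005}. Our necessary condition is the familiar relation between market share and elasticity. Monotonicity of the elasticity of price is a known route to uniqueness~\cite{vonmouche2013}. For symmetric Cournot games, existence and comparative statics in the number of firms are also available without concave demand~\cite{mcmanus1964,amir2000}.

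\medskip
The function $x^m\Phi(x)$, the shares and the elasticity are therefore borrowed. What we add is to give each engine its own real exponent, the inverse of its share, and to compare its payoff with $x^p\Phi(x)$ by Bernoulli's inequality. At a symmetric profile, this amounts to combining the potential of~\cite{monderer1996} with the inequality of arithmetic and geometric means. With real exponents, the same line also handles asymmetric profiles.

\section{The crawlable commons model}\label{sec:model}

All the definitions and assumptions of this section come from~\cite{peyronnet2026}.

\subsection{The three channels}

Publishers have a quality $\theta\in[0,1]$, with a continuous positive density $f$ and distribution function $F$. At extraction rate $e\in[0,1]$, a publisher earns $r(1-e)\theta$ if it is open to crawlers and $\omega\theta-\kappa$ if it is closed. Ties are resolved in favor of being open.

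\begin{assumption}[dilution]\label{ass:participation}
$0<\kappa<\omega<r$.
\end{assumption}

A publisher is thus open when $\theta\,[\omega-r(1-e)]\le\kappa$, or equivalently when
\[
\theta\le\bar\theta(e):=\frac{\kappa}{\max\{\kappa,\ \omega-r(1-e)\}} .
\]
The cutoff leaves $1$ at the opt-out threshold $\eout:=1-(\omega-\kappa)/r$. The total and the average quality of open publishers are
\[
\mu(e):=\int_0^{\bar\theta(e)}\theta f(\theta)\,d\theta,
\qquad
\bar Q(e):=\frac{\mu(e)}{F(\bar\theta(e))}.
\]

\begin{assumption}[depletion]\label{ass:renewal}
Renewal is logistic, with capacity $K>0$ and coefficient $n(e):=\pi r(1-e)\mu(e)$, where $\pi>0$. New content has quality $\bar Q(e)$.
\end{assumption}

\begin{assumption}[decay]\label{ass:decay}
Content depreciates at rate $\lambda(e)=\lambda(0)+\delta e$, where $\lambda(0)>0$, $\delta>0$ and $\lambda(1)<1$.
\end{assumption}

\subsection{State variables}

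The corpus has a volume $N(t)$ and an average quality $Q(t)$, with $N(0)\in(0,K)$. At a fixed rate $e$, and with the argument $e$ omitted, they follow
\begin{equation}\label{eq:dynamics}
\dot N=nN\Bigl(1-\frac NK\Bigr)-\lambda N,
\qquad
\dot Q=n\Bigl(1-\frac NK\Bigr)(\bar Q-Q).
\end{equation}

\section{The critical regime}\label{sec:critical}

Throughout this section, Assumptions~\ref{ass:participation} to~\ref{ass:decay} hold and $n(0)>\lambda(0)$: the corpus survives when nothing is extracted.

\subsection{The threshold}\label{subsec:threshold}

We start by deriving the function $\Phi$ on which the game is played.

\begin{proposition}[erosion threshold]\label{prop:threshold}
The equation $n(e)=\lambda(e)$ has a single solution $e^*$, and $0<e^*<1$.
\begin{itemize}
\item[(a)] For $e<e^*$, $N(t)\to N^*(e):=K(1-\lambda(e)/n(e))>0$ and $Q(t)\to\bar Q(e)$. For $e=e^*$, $N(t)\sim K/(n(e^*)\,t)$. For $e>e^*$, $N(t)$ decays exponentially at rate $\lambda(e)-n(e)$.
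\item[(b)] Let $\Phi:=\bar Q\,N^*$ on $[0,e^*)$ and $\Phi:=0$ on $[e^*,1]$. Then $\Phi$ is continuous on $[0,1]$, positive on $[0,e^*)$ and strictly decreasing on $[0,e^*]$. For every $e$, both $\bar Q(e)N(t)$ and $Q(t)N(t)$ tend to $\Phi(e)$.
\end{itemize}
\end{proposition}

\begin{proof}
The cutoff $\bar\theta$ is continuous, positive and nonincreasing. So are $\mu$ and $\bar Q$, since removing the highest qualities raises neither their total nor their mean. Hence $n$ decreases continuously and strictly to $n(1)=0$, while $\lambda$ is positive and increasing. This gives $e^*$, and the properties of $\Phi$ as a function of $e$.

Now fix $e$ and put $g:=n-\lambda$. The system~\eqref{eq:dynamics} is linear in the variables $v:=1/N$ and $w:=N(Q-\bar Q)$, where it reads $\dot v=n/K-gv$ and $\dot w=-\lambda w$. Thus $w(t)\to0$ and
\[
v(t)=v(0)\exp(-gt)+\frac nK\int_0^t\exp(-gs)\,ds .
\]
This tends to $n/(Kg)=1/N^*$ if $g>0$, equals $v(0)+nt/K$ if $g=0$, and is asymptotic to a positive multiple of $\exp(|g|t)$ if $g<0$. The remaining limits follow from $Q=\bar Q+vw$ and $QN=\bar QN+w$.
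\end{proof}

\subsection{Competition between engines}\label{subsec:competition}

There are $m\ge1$ engines, each serving a fraction $1/m$ of the queries. Engine $i$ picks a stationary rate $e_i\in[0,1]$, and the corpus evolves at the average rate $x:=\frac1m\sum_j e_j$. The engine receives $\frac1m e_i\bar Q(x)N(t)$ at time $t$, so its long-run average payoff is
\[
J_i=\frac1m\,e_i\,\Phi(x).
\]
As in~\cite{peyronnet2026}, an equilibrium is a pure Nash equilibrium, a profile is \emph{sustainable} if $x<e^*$, and $\eeng$ denotes a maximizer of the payoff $J(e):=e\,\Phi(e)$ of a single engine. We keep the regularity assumption of that paper.

\begin{assumption}[regularity]\label{ass:regularity}
$\Phi$ is concave on $[0,e^*]$, and $\eout$ is the only point of $(0,e^*)$ at which it may fail to be differentiable.
\end{assumption}

For $x\in(0,e^*)$, the left and right derivatives $\Phi'_\pm(x)$ exist and are finite by concavity. We define the one-sided elasticities and the interval between them:
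\[
\eta_\pm(x):=-\frac{x\,\Phi'_\pm(x)}{\Phi(x)},
\qquad
I(x):=[\eta_-(x),\eta_+(x)].
\]
The interval $I(x)$ is bounded, and it is a single point if $x\ne\eout$. The first step involves no game.

\begin{proposition}[one rate for each exponent]\label{prop:exponent}
Under Assumption~\ref{ass:regularity}, for each real $p>0$ the function $x^p\,\Phi(x)$ has a unique maximizer $\hat e(p)$ on $[0,1]$. It is the only $x\in(0,e^*)$ such that $p\in I(x)$, and it is nondecreasing in $p$.
\end{proposition}

\begin{proof}
Let $0<x<y<e^*$. Since $\Phi$ is concave and strictly decreasing, $0<-\Phi'_+(x)\le-\Phi'_-(y)$ and $0<x/\Phi(x)<y/\Phi(y)$. Multiplying gives $\eta_+(x)<\eta_-(y)$, so $I(x)$ lies strictly to the left of $I(y)$.

A maximizer $x$ exists by continuity, and lies in $(0,e^*)$ because the maximum is positive. The one-sided derivatives there are $x^{p-1}\Phi(x)\,(p-\eta_\pm(x))$, so $p\in I(x)$. As the intervals are disjoint and ordered, only one $x$ has this property, and it is nondecreasing in $p$.
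\end{proof}

The second step attaches an exponent to each engine, the inverse of its share of total extraction.

\begin{proposition}[one exponent for each engine]\label{prop:shares}
Under Assumption~\ref{ass:regularity}, a profile with average $x<e^*$ is an equilibrium if and only if, for every $i$,
\[
e_i>0\qquad\text{and}\qquad p_i:=\frac{mx}{e_i}\in I(x).
\]
\end{proposition}

\begin{proof}
Suppose the condition holds. Let engine $i$ move to any $z\in[0,1]$, which takes the average to $y=x+(z-e_i)/m$. Since $p_i\ge1$, Bernoulli's inequality $1+p_i(t-1)\le t^{p_i}$ holds for all $t\ge0$. Since $x=\hat e(p_i)$ by Proposition~\ref{prop:exponent}, we get
\begin{equation}\label{eq:bernoulli}
z\,\Phi(y)
\;=\;e_i\Bigl[1+p_i\Bigl(\frac yx-1\Bigr)\Bigr]\Phi(y)
\;\le\;e_i\,\frac{y^{p_i}\,\Phi(y)}{x^{p_i}}
\;\le\;e_i\,\Phi(x).
\end{equation}
The move is not profitable.

Conversely, take an equilibrium. All rates are positive, because an engine at $0$ would gain from a small positive rate. The one-sided derivatives of $J_i$ in $e_i$ are $\frac1m\Phi(x)\,(1-\eta_\pm(x)/p_i)$. Every engine can lower its rate, so $\min_i p_i\ge\eta_-(x)$. An engine with the smallest rate plays at most $x<1$ and can raise it, so $\max_i p_i\le\eta_+(x)$.
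\end{proof}

We can now state \cite[Theorem~3]{peyronnet2026}. The explicit bound in (c) is an addition to the original statement, as are the common average and the exact criterion in (d).

\begin{theorem}[competition and rent dissipation]\label{thm:competition}
Under Assumptions~\ref{ass:participation} to~\ref{ass:regularity} and $n(0)>\lambda(0)$:
\begin{itemize}
\item[(a)] the $m$-engine game has exactly one sustainable symmetric equilibrium; its rate is $\hat e(m)$, the only solution $x\in(0,e^*)$ of
\begin{equation}\label{eq:subgradient}
m\,\Phi(x)+x\,\Phi'_-(x)\;\ge\;0\;\ge\;m\,\Phi(x)+x\,\Phi'_+(x),
\end{equation}
a condition that reads $m\,\Phi(x)+x\,\Phi'(x)=0$ wherever $\Phi$ is differentiable;
\item[(b)] $\hat e(1)=\eeng$; if $m<m'$ then $\hat e(m)\le\hat e(m')$, with equality only if both equal $\eout$; and $\hat e(m)=\eout$ for at most finitely many $m$. In particular, for $m\ge2$, $\hat e(m)>\eeng$ unless both equal $\eout$;
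\item[(c)] $\frac{m}{m+1}\,e^*\le\hat e(m)<e^*$; hence, as $m\to\infty$, $\hat e(m)\to e^*$ and the aggregate payoff $\hat e(m)\,\Phi(\hat e(m))$ tends to $0$;
\item[(d)] every sustainable equilibrium has average $\hat e(m)$, and is symmetric if this average is not $\eout$. Asymmetric sustainable equilibria exist if and only if $m\ge2$, $\eout<e^*$ and $m$ is interior to $I(\eout)$, which happens for some parameters of the model.
\end{itemize}
\end{theorem}

\begin{proof}
(a) At a symmetric profile with positive rate $x$, every $p_i$ equals $m$. By the two propositions, the profile is a sustainable equilibrium exactly when $x<e^*$ and $m\in I(x)$, that is, when $x=\hat e(m)$. Multiplying $\eta_-(x)\le m\le\eta_+(x)$ by $\Phi(x)$ gives~\eqref{eq:subgradient}.

(b) The first claim and the monotonicity are in Proposition~\ref{prop:exponent}. The integers $m$ with $\hat e(m)=x$ are those of $I(x)$, which is bounded, and is a single point if $x\neq\eout$.

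(c) Let $x=\hat e(m)$. Concavity and $\Phi(e^*)=0$ give $-\Phi'_+(x)\le\Phi(x)/(e^*-x)$. Hence $m\le\eta_+(x)\le x/(e^*-x)$, which is the lower bound. The aggregate payoff tends to $e^*\Phi(e^*)=0$ by continuity.

(d) In a sustainable equilibrium the average $x$ lies between the extreme rates, so $m$ lies between the extreme $p_i$, strictly if the rates are not all equal. All the $p_i$ are in $I(x)$. Thus $m\in I(x)$ and $x=\hat e(m)$. In the asymmetric case $m$ is interior to $I(x)$, which forces $x=\eout$. Conversely, if $m\ge2$ is interior to $I(\eout)$, the profile $(\eout+\varepsilon,\eout-\varepsilon,\eout,\dots,\eout)$ satisfies Proposition~\ref{prop:shares} for small $\varepsilon>0$. Appendix~\ref{sec:appendix} gives an instance.
\end{proof}

In words, an engine with share $1/p$ is content with the same average rate as one of $p$ identical engines, whether or not $p$ is an integer. This explains why the plateau in (b) and the asymmetric equilibria in (d) occur at the same rate. Both require several exponents to have the same maximizer, and only the kink allows it.

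\begin{remark}[large deviations]\label{rem:deviations}
Inequality~\eqref{eq:bernoulli} covers deviations that cross the kink, reach a corner, or push the average beyond $e^*$. A proof through concave payoffs must set the last kind apart, since $\Phi$ is not concave on all of $[0,1]$.
\end{remark}

\begin{remark}[without concavity]\label{rem:noconcavity}
Drop Assumption~\ref{ass:regularity}, and let $x_m\in(0,e^*)$ be any maximizer of $x^m\Phi(x)$. Inequality~\eqref{eq:bernoulli} with $p_i=m$ still shows that the symmetric profile at $x_m$ is an equilibrium. Multiplying
\[
x_m^m\,\Phi(x_m)\ge x_{m+1}^m\,\Phi(x_{m+1})
\qquad\text{by}\qquad
x_{m+1}^{m+1}\,\Phi(x_{m+1})\ge x_m^{m+1}\,\Phi(x_m)
\]
gives $x_{m+1}\ge x_m$. For each $y<e^*$ we have $x_m^m\,\Phi(0)\ge y^m\,\Phi(y)$, and taking $m$-th roots shows that $x_m\to e^*$. So the rent dissipates along these equilibria even without concavity. We make no claim of uniqueness in this case.
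\end{remark}

\subsection{Welfare}\label{subsec:welfare}

For completeness we also prove \cite[Theorem~4]{peyronnet2026}, which places the social optimum relative to these equilibria. Users value a direct answer at $a$ and a visit at $b$, with $a>b\ge0$, and receive $[ae+b(1-e)]\,Q(t)N(t)$ at time $t$. By Proposition~\ref{prop:threshold}, their long-run average surplus and the social welfare are
\[
\bar U(e)=[b+(a-b)e]\,\Phi(e),
\qquad
W(e):=\bar U(e)+J(e)=[b+(1+a-b)e]\,\Phi(e).
\]
We write $\rho:=b/(1+a-b)$.

\begin{theorem}[the social optimum]\label{thm:welfare}
Under the assumptions of Theorem~\ref{thm:competition}, and for $a>b\ge0$:
\begin{itemize}
\item[(a)] $W$ is continuous on $[0,1]$, strictly concave on $[0,e^*]$, and has a unique maximizer $\esoc\in[0,e^*)$, which is positive exactly when $\Phi(0)+\rho\,\Phi'_+(0)>0$;
\item[(b)] $\esoc\le\eeng$, with equality if $b=0$, and with strict inequality if $b>0$ and $\eeng\ne\eout$;
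\item[(c)] $\esoc$ is nonincreasing in $\rho$ and in $b$, and nondecreasing in $a$;
\item[(d)] $\bar U$ has a unique maximizer $\eusers$, and $\eusers\le\esoc$, with equality if $b=0$.
\end{itemize}
\end{theorem}

\begin{proof}
The functions $J$, $W$ and $\bar U$ are positive multiples of $V_s(e):=(s+e)\,\Phi(e)$ for $s=0$, $s=\rho$ and $s=b/(a-b)$ respectively. These three values are in nondecreasing order, and all vanish if $b=0$.

For $s\ge0$, $V_s$ is continuous, positive on $(0,e^*)$ and zero on $[e^*,1]$. On $[0,e^*)$ its right derivative is
\[
D_s(e)=\Phi(e)-(s+e)\,\lvert\Phi'_+(e)\rvert ,
\]
which is finite, strictly decreasing in $e$ and nonincreasing in $s$. So $V_s$ is strictly concave on $[0,e^*]$, and its unique maximizer is the least $e\in[0,e^*)$ with $D_s(e)\le0$. This maximizer is nonincreasing in $s$, and positive exactly when $D_s(0)>0$. Since $\rho$ is increasing in $b$ and nonincreasing in $a$, only the strict inequality in (b) remains. If $b>0$ and $\eeng\ne\eout$, then $J'(\eeng)=0$, so $V_\rho'(\eeng)=\rho\,\Phi'(\eeng)<0$ and $\esoc\ne\eeng$.
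\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under the assumptions of~\cite{peyronnet2026}, the sustainable equilibria of all the $m$-engine games are described by one nondecreasing function, the maximizer $\hat e(p)$ of $x^p\,\Phi(x)$. Its values at the integers are the symmetric equilibria. Its flat part, when there is one, accounts for the plateau and for the asymmetric equilibria. Its limit is the erosion threshold. Concavity serves only to study this function of one variable, and Bernoulli's inequality turns its values into equilibria.

\appendix
\section{A numerical instantiation}\label{sec:appendix}

We check that the asymmetric case of Theorem~\ref{thm:competition}~(d) occurs, using the parameters of \cite[Appendix~A]{peyronnet2026}: $f$ uniform, $r=K=1$, $\omega=0.6$, $\kappa=0.3$, $\pi=1.2$ and $\lambda(e)=(1+2e)/20$. Then $\eout=0.7$, $\bar Q=\bar\theta/2$ and $n=0.6\,(1-e)\,\bar\theta^2$. We have $n(0)=0.6>\lambda(0)$, and $\eout<e^*$ because $n(0.7)=0.18>0.12=\lambda(0.7)$.

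\paragraph{Regularity.} The cutoff is $1$ up to $0.7$ and $0.3/(e-0.4)$ afterwards, so
\[
\Phi(e)=
\begin{cases}
\dfrac7{12}-\dfrac1{8(1-e)} & \text{on } [0,\,0.7],\\[10pt]
\dfrac7{12}+\dfrac{3}{20(e-0.4)}-\dfrac1{4(1-e)}-\dfrac{5(1-e)}{18} & \text{on } [0.7,\,e^*].
\end{cases}
\]
The first branch is concave. The second has second derivative $\frac{3}{10}(e-0.4)^{-3}-\frac12(1-e)^{-3}$, which is negative since $e-0.4\ge1-e$ there. At $0.7$ the slope falls from $-25/18$ to $-25/6$. Assumption~\ref{ass:regularity} is satisfied.

\paragraph{Equilibria at the kink.} Since $\Phi(0.7)=1/6$, we have $I(\eout)=[35/6,\,35/2]$. The integers in this interval are $6,\dots,17$, which is the plateau reported in~\cite{peyronnet2026}. All are interior, so each of these games has asymmetric equilibria. For $m=10$, the condition $7/e_i\in I(\eout)$ of Proposition~\ref{prop:shares} reads $0.4\le e_i\le1.2$. The sustainable equilibria are therefore exactly the profiles in $[0.4,\,1]^{10}$ with average $0.7$.

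\end{document}
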